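# Replaying Expected Eligibility Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

An expected eligibility trace depends only on the current state, so it can be attached to a stored transition and used in experience replay. We ask whether transitions can then be replayed with arbitrary frequencies, as they can in tabular one-step temporal-difference learning. They cannot: with tabular values, exact traces and on-policy data, a three-state problem diverges. We determine in closed form how much imbalance can be tolerated. In particular, replay priorities that differ by at most a factor $\kappa$ are safe on every problem if and only if $\kappa\gamma^2\lambda\le1$. The same analysis shows that online tabular TD($\lambda$) can diverge when its step size is set by the visit count of the current state. We also give sharp thresholds for traces learned from replay, time-varying priorities, prioritisation by TD error, linear values, and traces left over from an earlier policy.

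---

Eligibility traces (Sutton 1988) and experience replay (Lin 1992) both help an agent learn more from each transition. They are awkward to combine, because a trace summarises a trajectory and replay breaks trajectories apart. The *expected eligibility traces* of van Hasselt et al. (2021) remove this obstacle. They are functions of the state, and their authors point out that they can be learned from transitions sampled out of order.

Much of the appeal of replay lies in choosing what to replay (Schaul et al. 2016). Tabular one-step TD lets us favour any states we like, provided none is neglected forever (Tsitsiklis 1994). Do expected traces keep this freedom?

Consider three states in a row. The agent steps from the middle to a random end and straight back, and all rewards are zero. Suppose the middle state is overvalued. Leaving it gives a negative TD error, returning gives a positive one, and the trace credits both to the middle state. At their natural frequencies, the negative error wins. If we replay the three states equally often, the positive error is counted twice as often as the negative one. We will see that the values then diverge whenever $\gamma^2\lambda>4/5$.

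Earlier work has studied related weightings. Daley, Machado and White (2024) show that tabular learning can diverge if TD errors are weighted non-monotonically in their lag. Chelu et al. (2022) weight the gradients that enter a trace, and Jiang et al. (2022) replay expected emphases. The source traces of Pitis (2018) correspond to one edge of the stability region found below. The contraction argument of Munos et al. (2016) gives the sufficient condition $\kappa\lambda\le1$ for our problem. To our knowledge, the exact limits were not known.

Our main result, Proposition 1, gives the stability region in terms of two imbalances: how unevenly TD errors are sampled, and how unevenly values are updated. The table lists its main consequence and three companion results. Each condition has a counterexample whenever its inequality is strictly reversed.

| Values | Priorities | Safe on every problem if |
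|---|---|---|
| Tabular | Fixed | $\kappa\gamma^2\lambda\le1$ |
| Tabular | Time-varying, as are per-state step sizes | $\kappa\gamma\lambda<1$ |
| Tabular | $\lvert\delta\rvert^\omega$ (boundedness, for all $\gamma$) | $\lambda\le2^{-\omega}$ |
| Linear | Fixed | $\frac{2\sqrt\kappa}{1+\kappa}>\frac{\gamma(1+\lambda)}{1+\gamma^2\lambda}$ |

## Background

A fixed policy induces an irreducible Markov chain on $N$ states, with transition matrix $P$, stationary distribution $d$ and bounded rewards. Its value function is $v_\pi$. We take $\gamma\in(0,1)$ and $\lambda\in(0,1]$, and write
$$\beta\equiv\gamma\lambda .$$
Unless stated otherwise, values are tabular and $\mathbf x(s)$ is the indicator vector of $s$.

TD($\lambda$) adds $\alpha_t\delta_t\mathbf e_t$ to the values, where $\delta_t$ is the TD error and $\mathbf e_t=\beta\mathbf e_{t-1}+\mathbf x(S_t)$. ET($\lambda$) replaces $\mathbf e_t$ by $\mathbf z(S_t)$, where $\mathbf z(s)=\mathbb E[\mathbf e_t\mid S_t=s]$ in the stationary chain. Since $\Pr(S_{t-j}=u\mid S_t=s)=d_uP^j(u,s)/d_s$, the credit that $s$ passes to $u$ is
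$$\mathbf z(s)_u=\frac{d_u\,G(u,s)}{d_s},\qquad G\equiv(I-\beta P)^{-1}.\tag1$$

Except in Proposition 2, step sizes are deterministic, with $0<\alpha_t<1-\beta$, $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. A tabular algorithm *converges* if its values tend to $v_\pi$ almost surely from every initial value. An algorithm *diverges* if its iterates are almost surely unbounded from Lebesgue-almost every initial value.

## Replayed expected traces

### Priorities and rates

We treat the buffer as large enough to represent the stationary distribution of transitions. Each state has a *priority* $p_s>0$. At each step we independently draw $S_t$ with probability proportional to $d_sp_s$, and then draw a reward $R_t$ and a successor $S'_t$ from the chain. *Replayed ET($\lambda$)* updates every state $u$ by
$$v_{t+1}(u)=v_t(u)+\alpha_t\,a_u\,\delta_t\,\mathbf z(S_t)_u,\qquad \delta_t=R_t+\gamma v_t(S'_t)-v_t(S_t).\tag2$$
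The multipliers $a_u>0$ allow per-state step sizes. The original algorithm has $a\equiv1$.

We call $r_u=a_ud_u$ the *rate* of $u$, and write $\tau_u=1/r_u$. The *spread* of a positive vector is its largest entry divided by its smallest. We use $\kappa$ to bound the spread of the priorities and $\chi$ to bound that of the rates.

### The expected update

Priorities that depend only on the state leave $v_\pi$ as the fixed point. By (1), the expected change of the error $\varepsilon=v-v_\pi$ is a positive multiple of $-K\varepsilon$, where
$$K=\operatorname{diag}(r)\,G\operatorname{diag}(p)\,(I-\gamma P).$$
A matrix is *stable* if all its eigenvalues have positive real part, and *unstable* if one has negative real part.

Multiplying $K\varepsilon=-\sigma\varepsilon$ by $(I-\beta P)\operatorname{diag}(\tau)$ gives the equivalent local equations
$$(p_s+\sigma\tau_s)\,\varepsilon_s=\sum_uP(s,u)\,(\gamma p_s+\beta\sigma\tau_u)\,\varepsilon_u .\tag3$$
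So $K$ is stable exactly when (3) has no non-zero solution with $\operatorname{Re}\sigma\ge0$. Rescaling $p$ or $\tau$ only rescales $\sigma$.

Most of our counterexamples are *rings*. A ring has cyclically ordered layers of sizes $n_1,\dots,n_m$, and each state moves to a uniformly random state of the next layer. With $a\equiv1$, the states of layer $i$ have $\tau\propto n_i$.

## Theoretical analysis

We first reduce the behaviour of the sampled algorithm to the spectrum of $K$, and then reduce the spectrum to the cycles of the chain.

**Lemma 1.** *If $K$ is stable, then (2) converges. If $K$ is unstable and $a\le1$, then (2) diverges. Both statements remain true if $\mathbf z$ is replaced by estimates that converge to it almost surely, have entries in $[0,1/(1-\beta)]$, and do not depend on the values.*

*Proof.* In Appendix. ∎

**Lemma 2.** *Suppose (3) has a non-zero solution with $\operatorname{Re}\sigma\ge0$. Then the transition graph contains a cycle, with states labelled $1,\dots,m$ and indices taken modulo $m$, whose gain*
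$$F(\sigma)=\prod_{i=1}^m\frac{\gamma p_i+\beta\sigma\tau_{i+1}}{p_i+\sigma\tau_i}$$
*satisfies $|F(\sigma)|\ge1$.*

*Proof.* We use the cycle argument of Brualdi (1982). If $\varepsilon_s\ne0$, then by (3) some successor $u$ of $s$ satisfies
$$0<|p_s+\sigma\tau_s|\,|\varepsilon_s|\le|\gamma p_s+\beta\sigma\tau_u|\,|\varepsilon_u| .$$
In particular $\varepsilon_u\neq0$. Follow such successors until a state repeats, and multiply the inequalities around the resulting cycle. ∎

**Proposition 1.** *For $\kappa,\chi\ge1$, let*
$$\Gamma(\kappa,\chi)=\kappa^2+\chi^2+2\kappa\chi\sqrt{(1-\gamma^4)(1-\beta^4)}-\gamma^2\beta^2(1+\kappa^2\chi^2).$$

*(a) If $\Gamma>0$, replayed ET($\lambda$) converges on every problem with priority spread at most $\kappa$ and rate spread at most $\chi$.*

*(b) If $\Gamma<0$, it diverges on some such problem, with $a\equiv1$.*

*(c) It converges on every problem with priority spread at most $\kappa$ if and only if $\kappa\gamma^2\lambda\le1$. It converges under all priorities on every problem with rate spread at most $\chi$ if and only if $\chi\gamma^2\lambda\le1$.*

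*Proof.* (a) Rescale so that $p\in[1,\kappa]$ and $\tau\in[1,\chi]$. By Lemmas 1 and 2, it suffices to show that every gain has $|F|<1$ on the closed right half-plane. There $F$ has no poles, and it tends to $\beta^m<1$ at infinity. By the maximum principle we need only consider $\sigma=\mathrm iy$ with $y$ real, where
$$|F(\mathrm iy)|^2=\prod_i\frac{\gamma^2p_i^2+\beta^2y^2\tau_{i+1}^2}{p_i^2+y^2\tau_i^2}.$$
As a function of any single $p_i^2$ or $\tau_i^2$, this is a ratio of affine functions, and hence monotone. We may therefore assume $p_i\in\{1,\kappa\}$ and $\tau_i\in\{1,\chi\}$.

Now read $\tau_1,p_1,\tau_2,p_2,\dots$ as a closed walk on a bipartite graph with two $\tau$-vertices and two $p$-vertices. Give a step $\tau\to p$ the weight $1/(p^2+y^2\tau^2)$, and a step $p\to\tau$ the weight $\gamma^2p^2+\beta^2y^2\tau^2$. The weights along the walk multiply to $|F(\mathrm iy)|^2$. A closed walk decomposes into simple cycles. Those of length two have weight at most $\gamma^2<1$, and the only others are the two orientations of the cycle of length four.

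One orientation has weight $|f(\mathrm iy)|^2$, where
$$f(\sigma)=\frac{(\gamma+\beta\chi\sigma)(\gamma\kappa+\beta\sigma)}{(1+\sigma)(\kappa+\chi\sigma)} .$$
The denominator of $|f(\mathrm iy)|^2$ minus its numerator is
$$\kappa^2(1-\gamma^4)+\big[\kappa^2+\chi^2-\gamma^2\beta^2(1+\kappa^2\chi^2)\big]y^2+\chi^2(1-\beta^4)y^4.\tag4$$
This is positive at $y=0$. After division by $y^2$, its minimum over $y\ne0$ is $\Gamma$. So this weight is below one when $\Gamma>0$.

For the other orientation, the bracket in (4) becomes $1+\kappa^2\chi^2-\gamma^2\beta^2(\kappa^2+\chi^2)$. This is positive because $1+\kappa^2\chi^2\ge\kappa^2+\chi^2$, so that weight is always below one.

(b) Since $\Gamma(\kappa,1)>0$, we have $\chi>1$. By continuity we may lower $\chi$ to a rational number $n_2/n_1$ while keeping $\Gamma<0$. By (4), $|f|>1$ somewhere on the imaginary axis, and hence somewhere in the open right half-plane. As $f\to\beta^2$ at infinity, $|f|=1$ at some point of that open half-plane. The map $f$ is open and the roots of unity are dense in the unit circle. So $f(\sigma)^m=1$ for some $m$ and some $\sigma$ with $\operatorname{Re}\sigma>0$.

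Take a ring of $2m$ layers, with sizes alternating between $n_1$ and $n_2$ and priorities alternating between $1$ and $\kappa$. Rescale $\tau$ to alternate between $1$ and $\chi$. For $\varepsilon$ constant on layers, (3) reads
$$(p_i+\sigma\tau_i)\varepsilon_i=(\gamma p_i+\beta\sigma\tau_{i+1})\varepsilon_{i+1}.$$
This has a non-zero solution because $f(\sigma)^m=1$. Hence $K$ is unstable.

(c) We have $\Gamma>\kappa^2-\gamma^2\beta^2+\chi^2(1-\kappa^2\gamma^2\beta^2)$, which is positive for all $\chi$ if $\kappa\gamma\beta\le1$. If $\kappa\gamma\beta>1$, then $\Gamma\to-\infty$ as $\chi\to\infty$. The second claim follows because $\Gamma$ is symmetric. ∎

**Interpretation.** Divergence needs both imbalances, since $\Gamma>0$ whenever $\kappa=1$ or $\chi=1$. For the original algorithm, however, the rates are the stationary probabilities, which can be arbitrarily uneven. The remaining tolerance is small. At the values $\gamma=0.995$ and $\lambda=0.95$ that van Hasselt et al. use for Atari, priorities that differ by 7% already make some tabular problem diverge.

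A priority is just a state-dependent weight on the TD error, and such weights can arise without any replay. The appendix of van Hasselt et al. states the step size as a power of $1/n_t(S_t)$, where $n_t(s)$ counts the visits to $s$ up to and including time $t$.

**Proposition 2.** *Run tabular ET($\lambda$) or TD($\lambda$) online and on-policy, with step size $c/n_t(S_t)^\nu$, where $\nu\in(\frac12,1]$ and $0<c<1-\beta$. If $\Gamma(\chi^\nu,\chi)>0$, both converge on every chain whose stationary distribution has spread at most $\chi$. If $\Gamma(\chi^\nu,\chi)<0$, both diverge on some such chain.*

*Proof.* In Appendix. ∎

**Interpretation.** The second case holds for all large $\chi$. So for every $\gamma$ and every $\lambda>0$, this step size makes ordinary tabular TD($\lambda$) diverge on some problem. The classical convergence results attach the step size to the state being *updated* (Bertsekas and Tsitsiklis 1996), which changes $\chi$ and leaves $\kappa=1$. The two conventions coincide only at $\lambda=0$.

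One might hope that learning the traces from the same prioritised samples compensates for the priorities. The rule that van Hasselt et al. propose for replay is, in tabular form,
$$\mathbf z(S_t')\leftarrow\mathbf z(S_t')+\alpha_t\big(\mathbf x(S_t')+\beta\,\mathbf z(S_t)-\mathbf z(S_t')\big).\tag5$$

**Proposition 3.** *Let the traces in (2) start at zero and be learned by (5). The values converge on every problem with priority spread at most $\kappa$ if $\kappa\gamma^2\lambda\le1$. Otherwise they diverge on some such problem.*

*Proof.* In Appendix. ∎

**Interpretation.** The learned traces generally differ from (1), but the worst-case threshold is unchanged.

Next, we let the priorities change during learning.

**Proposition 4.** *Let $p_t(s)\in[1,\kappa]$ and $a_t(u)\in[\underline a,1]$, with $\underline a>0$, be chosen arbitrarily before each transition is drawn. If $\kappa\gamma\lambda<1$, then (2) converges. If $\kappa\gamma\lambda>1$, it diverges on a two-state problem for some such choices.*

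*Proof.* In Appendix. ∎

Prioritised experience replay (Schaul et al. 2016) has no bounded spread. It draws each transition with probability proportional to its stationary probability times $|\delta|^\omega$. We analyse the version that uses the current TD errors and no importance weights. If all TD errors are zero, it makes no update.

**Proposition 5.** *Let $\omega\in(0,1]$ and $a\equiv1$. If $\lambda\le2^{-\omega}$, the values are almost surely bounded, on every problem and for every $\gamma<1$. If $\lambda>2^{-\omega}$, then for every $\gamma$ close enough to one there is a ring with zero rewards on which iterating the expected update sends some initial values to infinity.*

*Proof.* In Appendix. ∎

**Interpretation.** Here the values create their own imbalance. In the counterexample they fall around a loop in many small steps and rise in one large step, and prioritisation favours the large step. For the common exponent $\omega=0.6$, the threshold is $\lambda\approx0.66$. Below it we claim boundedness, not convergence.

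Finally, let $v_{\mathbf w}(s)=\mathbf w^\top\mathbf x(s)$, with linearly independent features. We use fixed priorities and the update $\Delta\mathbf w_t=\alpha_t\delta_t\mathbf z(S_t)$, where $\mathbf z$ is the exact expected trace of these features.

**Proposition 6.** *The weights converge almost surely on every problem with priority spread at most $\kappa$ if*
$$\frac{2\sqrt\kappa}{1+\kappa}>\frac{\gamma+\beta}{1+\gamma\beta}.$$
*If the inequality is strictly reversed, they diverge on a problem with two states and one feature.*

*Proof.* In Appendix. ∎

**Interpretation.** At $\lambda=1$ the condition is $\kappa\gamma^2<1$, the same threshold as in Proposition 1. With full traces, a table gives no better worst-case threshold than arbitrary linear features do.

## Examples

### A star

Consider a random walk between a hub with priority $1$ and $\chi$ leaves with priority $\kappa$. This is a ring with two layers, and $f(\sigma)=1$ becomes
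$$\chi(1-\beta^2)\sigma^2+\big[\kappa+\chi-\gamma\beta(1+\kappa\chi)\big]\sigma+\kappa(1-\gamma^2)=0 .$$
The roots have positive real part when the bracket is negative, that is, when
$$\gamma^2\lambda>\frac{\kappa+\chi}{1+\kappa\chi}.\tag6$$
Replaying all states equally often corresponds to $\kappa=\chi$. With two leaves the right side is $4/5$, as claimed in the introduction. With more leaves it tends to zero.

Periodicity is not essential. Mixing $P$ with a small multiple of $I$ preserves both $d$ and instability.

### Acyclic problems

In an episodic problem, (1) and (3) hold with $P$ substochastic and $d$ proportional to the expected visit counts. The proof of Lemma 2 is unchanged. If no state can recur within an episode, there are no cycles, so $K$ is stable for all priorities. The open world and the multi-chain of van Hasselt et al. are both acyclic, so this instability cannot arise in their tabular experiments.

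## Discussion and extensions

### Source traces

Proposition 1 suggests two remedies. Importance weights can bring $\kappa$ back to one, but this cancels the effect of prioritisation on the expected update. Alternatively, $a_u=1/d_u$ brings $\chi$ to one. The credit vector of $s$ is then proportional to $G(\cdot,s)$, which is the source trace of Pitis (2018).

Part (c) says how accurate this rescaling must be. With $a=1/\hat d$, every fixed priority is safe if $d/\hat d$ has spread at most $1/(\gamma^2\lambda)$, and this constant cannot be increased.

### Stale traces

In control, van Hasselt et al. found it helpful to track the expected traces quickly. The opposite extreme, in which the traces stay frozen after the policy changes, also has an exact threshold.

**Proposition 7.** *Let $p\equiv a\equiv1$, but let (2) use the expected traces of another irreducible chain on the same states. If $\gamma^2(1+\lambda^2)<1$, the values converge for every pair of chains. If $\gamma^2(1+\lambda^2)>1$, they diverge for some pair.*

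*Proof.* In Appendix. ∎

### Limitations

These are worst-case results for prediction with an idealised buffer. They do not say how often divergence occurs in practice. The counterexample in Proposition 5 concerns the expected update, whereas all the others concern the sampled algorithm.

The counterexample in Proposition 4 varies the per-state step sizes. With $a\equiv1$ and time-varying priorities, our results place the critical $\kappa$ between $1/(\gamma\lambda)$ and $1/(\gamma^2\lambda)$, but do not determine it.

## Conclusion

Expected traces remove the need to process transitions in order, but they still depend on the frequencies with which transitions are processed. Multi-step credit relies on successive TD errors partly cancelling, and uneven replay disturbs this cancellation. We have determined how large the disturbance may be. In the tabular case, stability is guaranteed if either the priorities or the rates have spread at most $1/(\gamma^2\lambda)$, and $\Gamma$ gives the exact trade-off beyond that.

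## Appendix

### Proofs of Lemma 1 and Proposition 2

We use a deterministic averaging lemma in the style of Kushner and Clark (1978).

**Lemma 3.** *Let $\varepsilon_{t+1}=\varepsilon_t-\alpha_t(K_t\varepsilon_t-b_t)$, with $K_t$ and $b_t$ bounded, $\alpha_t\to0$ and $\sum\alpha_t=\infty$. Suppose that $\sum_{t\in J}\alpha_t(K_t-K)$ and $\sum_{t\in J}\alpha_tb_t$ tend to zero as $\min J\to\infty$, uniformly over intervals $J$ with $\sum_{t\in J}\alpha_t\le1$.*

*If $K$ is stable, then $\varepsilon_t\to0$. If $K$ is unstable and every $I-\alpha_tK_t$ is invertible, then $\varepsilon_t$ is unbounded for all $\varepsilon_0$ outside a proper affine subspace.*

*Proof.* Fix a small $h>0$, and cut time into blocks whose step sizes sum to $h+o(1)$. A block maps $\varepsilon$ to $B\varepsilon+o(1)$, where $B=I-hK+O(h^2)+o(1)$. The form of $B$ follows by expanding the product, and the additive term by summation by parts.

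If $K$ is stable, take $Q\succ0$ with $K^\top Q+QK=I$. For small $h$, the matrices $B$ of all late blocks contract the $Q$-norm uniformly. So $\varepsilon_t\to0$ at the ends of blocks, and therefore also within them.

If $K$ is unstable, choose $c>0$ so that $A=-K-cI$ has an eigenvalue in the open right half-plane and none on the imaginary axis. By the inertia theorem (Ostrowski and Schneider 1962), some symmetric $Q$ satisfies $A^\top Q+QA\succeq I$ and has as many positive eigenvalues as $A$ has eigenvalues in that half-plane. For small $h$, all late blocks then satisfy $B^\top QB\succeq(1+2ch)Q$.

A solution of the homogeneous recursion with $\varepsilon^\top Q\varepsilon>0$ at the start of a late block is therefore unbounded. By invertibility, such a solution extends back to time zero. The initial values with bounded solutions form an affine subspace, possibly empty. It is proper, because the difference of two bounded solutions is a bounded homogeneous solution. ∎

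*Proof of Lemma 1.* The error in (2) follows this recursion with
$$K_t=\operatorname{diag}(a)\,\mathbf z(S_t)\big(\mathbf x(S_t)-\gamma\mathbf x(S_t')\big)^\top,\qquad b_t=\operatorname{diag}(a)\,\mathbf z(S_t)\,\delta_t^\pi ,$$
where $\delta^\pi_t$ is the TD error of $v_\pi$. These pairs are bounded and i.i.d. The mean of $K_t$ is a positive multiple of $K$, and the mean of $b_t$ is zero. Since $\sum\alpha_t^2<\infty$, the centred series converge almost surely, which gives the averaging condition. Convergent estimates of $\mathbf z$ change $K_t$ and $b_t$ by $o(1)$, which preserves it.

If $a\le1$, then $\det(I-\alpha_tK_t)\ge1-\alpha_t/(1-\beta)>0$. So Lemma 3 applies on almost every sample path. In the unstable case, Fubini's theorem gives divergence from almost every initial value. ∎

*Proof of Proposition 2.* By the ergodic theorem, the step size equals $ct^{-\nu}(p_{S_t}+o(1))$ with $p_s=d_s^{-\nu}$. Apply Lemma 3 with $\alpha_t=ct^{-\nu}$. For TD($\lambda$), up to $o(1)$,
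$$K_t=p_{S_t}\mathbf e_t\big(\mathbf x(S_t)-\gamma\mathbf x(S_{t+1})\big)^\top,\qquad b_t=p_{S_t}\mathbf e_t\delta_t^\pi .$$
For ET($\lambda$), replace $\mathbf e_t$ by $\mathbf z(S_t)$. By the Markov property, $K_t$ has stationary mean $K$ in both cases, and $b_t$ is a bounded martingale difference.

A centred function of a finite window of a finite irreducible chain has partial sums $O(t^{1/2+\eta})$ almost surely, for every $\eta>0$. Its series weighted by $t^{-\nu}$ therefore converges, by summation by parts. Truncating $\mathbf e_t$ approximates $K_t$ uniformly by functions of finite windows, so the averaging condition holds. Invertibility follows from $c<1-\beta$.

The priorities have spread at most $\chi^\nu$, so $K$ is stable if $\Gamma(\chi^\nu,\chi)>0$. If $\Gamma(\chi^\nu,\chi)<0$, lower $\chi$ slightly to a rational number and take the ring of Proposition 1(b) with $\kappa=\chi^\nu$. Its priorities are proportional to $d^{-\nu}$, as required. ∎

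### Proof of Proposition 3

Scale $p$ to lie in $[1,\kappa]$. Let $\bar p_u=\sum_sd_sp_sP(s,u)/d_u\in[1,\kappa]$ be the mean priority of the predecessor of $u$. Rule (5) is one-step TD for the backward transition probabilities $d_sp_sP(s,u)/(d_u\bar p_u)$. Its mean matrix is strictly diagonally dominant with positive diagonal, and hence stable. By Lemma 3, the traces converge almost surely to the solution of
$$\tilde{\mathbf z}(u)=\mathbf x(u)+\beta\sum_s\frac{d_sp_sP(s,u)}{d_u\bar p_u}\,\tilde{\mathbf z}(s).$$
Their entries stay in $[0,1/(1-\beta)]$.

On a star, all predecessors of a state have the same priority, so $\tilde{\mathbf z}=\mathbf z$. If $\kappa\gamma\beta>1$, then (6) holds for large $\chi$, and Lemma 1 gives divergence.

Now let $\kappa\gamma\beta\le1$. Let $\tilde Z$ have columns $\tilde{\mathbf z}(u)$, and put $M=\operatorname{diag}(dp)$ and $\Lambda=\operatorname{diag}(p/\bar p)$. The equation above says $\tilde ZM(I-\beta P\Lambda)=M$. As in Lemma 1, it suffices to show that the non-singular matrix
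$$\tilde K=\operatorname{diag}(a)\,M(I-\beta P\Lambda)^{-1}(I-\gamma P)$$
is stable. Suppose $\tilde K\varepsilon=-\sigma\varepsilon$ with $\varepsilon\ne0$ and $\operatorname{Re}\sigma\ge0$. With $\zeta_s=\sigma/(a_sd_sp_s)\ne0$, this reads
$$(1+\zeta_s)\varepsilon_s=\sum_uP(s,u)(\gamma+\beta\Lambda_u\zeta_u)\varepsilon_u .$$
Choose $\ell(x)=x+c$ with $c\ge0$ and $\ell(\kappa)/\ell(1)=\min(\kappa,1/\gamma)$. Take moduli, multiply by $d_s\ell(p_s)$, and sum over $s$. Since $\ell$ is affine, we obtain
$$\sum_ud_u\ell(p_u)\,|1+\zeta_u|\,|\varepsilon_u|\le\sum_ud_u\ell(p_u)\,|A_u+B_u\zeta_u|\,|\varepsilon_u| ,$$
where
$$A_u=\gamma\frac{\ell(\bar p_u)}{\ell(p_u)}\le1,\qquad B_u=\beta\,\frac{\ell(\bar p_u)/\bar p_u}{\ell(p_u)/p_u}\le\beta\kappa\frac{\ell(1)}{\ell(\kappa)}=\max(\beta,\kappa\gamma\beta)\le1 .$$
If $\bar p_u\le p_u$ then $A_u<1$, and otherwise $B_u<1$. As $\operatorname{Re}\zeta_u\ge0$ and $\zeta_u\ne0$, it follows that $|A_u+B_u\zeta_u|<|1+\zeta_u|$ for every $u$. This is a contradiction. ∎

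### Proofs of Propositions 4 and 5

**Lemma 4.** *Let $\varepsilon_{t+1}=\varepsilon_t+\alpha_t\Delta_t$ with $\|\Delta_t\|_\infty\le C(1+\|\varepsilon_t\|_\infty)$, and let $h_t$ be the conditional mean of $\Delta_t$. Suppose there are $B\ge0$ and $c\in(0,1)$ such that, whenever $\|\varepsilon_t\|_\infty>B$, we have $\|h_t\|_\infty\le C\|\varepsilon_t\|_\infty$ and*
$$\operatorname{sgn}(\varepsilon_t(u))\,h_t(u)\le-c\|\varepsilon_t\|_\infty\quad\text{for all $u$ with }|\varepsilon_t(u)|\ge(1-c)\|\varepsilon_t\|_\infty .$$
*Then $\limsup_t\|\varepsilon_t\|_\infty\le2B$ almost surely.*

*Proof.* Choose an even $q$ with $N^{1/q}\le2$ and $NC(1-c)^{q-1}\le c/2$. When $\|\varepsilon_t\|_\infty>B$,
$$\langle\nabla\|\varepsilon_t\|_q,h_t\rangle\le-\frac c2\,\frac{\|\varepsilon_t\|_\infty^q}{\|\varepsilon_t\|_q^{q-1}}\le-\frac c{2N}\|\varepsilon_t\|_q .$$
The function $U=(\|\varepsilon\|_q-2B)_+^2$ has a Lipschitz gradient, which vanishes when $\|\varepsilon\|_\infty\le B$. Hence
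$$\mathbb E_t[U_{t+1}]\le U_t-\tfrac cN\alpha_tU_t+C'\alpha_t^2(1+U_t).$$
By the theorem of Robbins and Siegmund (1971), this inequality and $\sum\alpha_t^2<\infty$ imply that $U_t$ converges and $\sum\alpha_tU_t<\infty$ almost surely. So $U_t\to0$. ∎

To check the hypothesis, we exhibit a continuous function $g$ on $[-1,1]$ with $g(1)=0$, and a constant $c_0>0$, such that the relevant odd functions $\phi$ satisfy
$$\phi(x-\gamma x')+g(x)-\beta g(x')\ge c_0\qquad\text{for all }x,x'\in[-1,1].\tag7$$
For any sequence $x_j\in[-1,1]$ and any such functions $\phi_j$, telescoping then gives
$$\sum_{j\ge0}\beta^j\phi_j(x_j-\gamma x_{j+1})\ge c_0-g(x_0).\tag8$$
The right side is at least $c_0/2$ for $x_0$ near $1$. The case of $x_0$ near $-1$ follows by oddness. Below, $X_0,X_1,\dots$ is a trajectory of the chain.

*Proof of Proposition 4.* By (1),
$$h_t(u)=-\frac{a_t(u)d_u}{\sum_sd_sp_t(s)}\;\mathbb E\Big[\sum_j\beta^jp_t(X_j)\big(\varepsilon_t(X_j)-\gamma\varepsilon_t(X_{j+1})\big)\,\Big|\,X_0=u\Big].$$
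If $\kappa\beta<1$, choose $\theta$ with $\kappa(1+\gamma)<2\theta<(1+\gamma)/\beta$, and let $g(x)=\theta(1-x)$. For $\phi(x)=px$ with $p\in[1,\kappa]$, the left side of (7) is affine in $(x,x')$. At the four corners it is at least
$$1-\gamma,\qquad 1+\gamma-2\beta\theta,\qquad 2\theta-\kappa(1+\gamma),\qquad 2\theta(1-\beta)-\kappa(1-\gamma).$$
All four are positive. Applying (8) to $x_j=\varepsilon_t(X_j)/\|\varepsilon_t\|_\infty$ verifies Lemma 4 with $B=0$.

For the converse, take two states that alternate deterministically, with $p=(1,\kappa)$. Then
$$(1-\beta^2)\,G\operatorname{diag}(p)(I-\gamma P)=T\equiv\begin{pmatrix}1-\kappa\gamma\beta&\kappa\beta-\gamma\\ \beta-\kappa\gamma&\kappa-\gamma\beta\end{pmatrix}.\tag9$$
At each step, let a fair coin choose either $p=(1,\kappa)$ and $a=(1,\underline a)$, or the same with the states exchanged. The mean matrix has eigenvector $(1,-1)$, with eigenvalue a positive multiple of $1-\kappa\beta+\underline a(\kappa-\beta)$. If $\kappa\beta>1$, this is negative for small $\underline a$, and Lemma 3 gives divergence. ∎

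*Proof of Proposition 5.* Let $\phi(x)=|x|^\omega x$. Prioritisation replaces $\delta$ by a multiple of $\phi(\delta)$ in the expected update (cf. Fujimoto, Meger and Precup 2020). Writing $\delta_j$ for the TD errors along the trajectory, that update is
$$h(v)(u)=\frac{d_u}{\mathbb E|\delta|^\omega}\;\mathbb E\Big[\sum_j\beta^j\phi(\delta_j)\,\Big|\,X_0=u\Big].\tag{10}$$

*Boundedness.* If $y+y'\ge0$, then $\phi(y)+\phi(y')\ge2^{-\omega}\phi(y+y')$. This follows from convexity when both numbers are non-negative, and from superadditivity on $[0,\infty)$ otherwise. With $g(x)=\phi(1-x)$ and $\lambda\le2^{-\omega}$, the left side of (7) is therefore at least
$$2^{-\omega}\big[\phi(1-\gamma x')-\gamma\,\phi(1-x')\big].$$
This is positive at $x'=1$. It is also positive on $[-1,1)$, because there
$$\frac{1-\gamma x'}{1-x'}\ge\frac{1+\gamma}2>\sqrt\gamma\ge\gamma^{1/(1+\omega)} .$$
So (7) holds by compactness.

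Put $x_j=v(X_j)/\|v\|_\infty$. As $\|v\|_\infty\to\infty$, we have $\delta_j/\|v\|_\infty=\gamma x_{j+1}-x_j+o(1)$ uniformly. The ratio $\mathbb E|\delta|^\omega/\|v\|_\infty^\omega$ stays between positive constants, since $|\delta|\ge(1-\gamma)\|v\|_\infty-O(1)$ at a state that maximises $|v|$. By (8) and (10), Lemma 4 applies to $v_t$ with a finite $B$.

*Growth.* Let $\rho=\lambda^{1/\omega}>\frac12$, and choose $m$ with $\Sigma\equiv\sum_{j=1}^m\rho^j>1$. On a ring with layers $0,\dots,m$ and zero rewards, set $v_i=1+\sum_{j=1}^{m-i}\rho^j$. At $\gamma=1$, the TD errors are $\delta_i=-\rho^{m-i}$ for $i<m$ and $\delta_m=\Sigma$. Hence
$$\sum_{i=0}^m\beta^i\phi(\delta_i)=\lambda^m(\Sigma^{1+\omega}-\Sigma)>0 .$$
For $\gamma<1$ close to one, this sum remains positive and $\delta_0,\dots,\delta_{m-1}$ remain negative.

Let $y_i=\sum_{j\ge0}\beta^j\phi(\delta_{i+j})$, with indices modulo $m+1$. Then $y_0>0$, and $\beta y_{i+1}=y_i-\phi(\delta_i)$ shows that every $y_i$ is positive. For $0<\eta<\min_iy_i$, put $\tau_i=(y_i-\eta)/v_i$ and define
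$$\Psi_i(w)=\phi(\gamma w_{i+1}-w_i)+\beta\tau_{i+1}w_{i+1}-\tau_iw_i .$$
Then $\Psi_i(v)=(1-\beta)\eta>0$. Perturb the $\tau_i$ to positive rationals, keeping every $\Psi_i(v)$ positive.

Since $\omega>0$, every $\Psi_i$ is negative at a sufficiently large constant vector $C\mathbf 1$. Also, $\Psi_i$ increases in $w_{i+1}$. On the box $\prod_i[v_i,C]$, it is therefore positive on the face $w_i=v_i$ and negative on the face $w_i=C$. By the Poincaré–Miranda theorem, the $\Psi_i$ have a common zero $v^*>0$. Unrolling $\Psi(v^*)=0$ gives
$$\sum_j\beta^j\phi(\delta^*_{i+j})=\tau_iv^*_i .$$
Choose layer sizes proportional to $\tau_i$, so that $d\propto1/\tau_i$ on layer $i$. By (10), $h(v^*)=\sigma v^*$ for some $\sigma>0$. With zero rewards $h$ is homogeneous of degree one, so iterating it from $v^*$ gives $\prod_t(1+\alpha_t\sigma)\,v^*\to\infty$. ∎

### Proof of Proposition 6

Scale $p$ to lie in $[1,\kappa]$, and let $K$ be the mean matrix of the linear update, up to a positive factor. Fix $\mathbf w\neq0$. In the stationary chain, put $y_t=\mathbf w^\top\mathbf e_t$, and let $\|\cdot\|$ denote the $L^2$ norm. Since $v_{\mathbf w}(S_t)=y_t-\beta y_{t-1}$, we have $\|y_t\|>0$ and
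$$v_{\mathbf w}(S_t)-\gamma v_{\mathbf w}(S_{t+1})=(1+\gamma\beta)y_t-\beta y_{t-1}-\gamma y_{t+1}.$$
Write $p=p_{S_t}$. The trace is independent of $S_{t+1}$ given $S_t$, as in Lemma 1 of van Hasselt et al. Therefore
$$\mathbf w^\top K\mathbf w=\mathbb E\big[py_t\big(v_{\mathbf w}(S_t)-\gamma v_{\mathbf w}(S_{t+1})\big)\big]\ge(1+\gamma\beta)\,\mathbb E[py_t^2]-(\gamma+\beta)\|py_t\|\,\|y_t\| .$$
From $(p-1)(\kappa-p)\ge0$ we obtain Kantorovich's inequality
$$(1+\kappa)\,\mathbb E[py_t^2]\ge\|py_t\|^2+\kappa\|y_t\|^2\ge2\sqrt\kappa\,\|py_t\|\,\|y_t\| .$$
Under the stated condition, $K$ is thus positive definite, and hence stable. By Lemma 3, the weights converge to the unique zero of the expected update.

For the converse, the matrix in (9) satisfies
$$\det(T+T^\top)=4\kappa(1+\gamma\beta)^2-(1+\kappa)^2(\gamma+\beta)^2 .$$
If the condition is strictly reversed, this is negative, so $x^\top Tx<0$ for some $x\in[-\frac12,\frac12]^2$. With $x$ as the only feature, $K$ is a negative scalar. Every $1-\alpha_tK_t$ is positive, so Lemma 3 gives divergence. ∎

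### Proof of Proposition 7

Let the other chain have transition matrix $P'$ and stationary distribution $d'$. Put $Q(s,u)=d'_sP'(s,u)/d'_u$, whose columns sum to one. By (1), the mean matrix is $(I-\beta Q)^{-1}\operatorname{diag}(d)(I-\gamma P)$, and the proof of Lemma 1 applies to it. An eigenvector with eigenvalue $-\sigma$ satisfies
$$(d_s+\sigma)\varepsilon_s=\sum_u\big(\gamma d_sP(s,u)+\beta\sigma Q(s,u)\big)\varepsilon_u .$$
Suppose $\operatorname{Re}\sigma\ge0$. Summing moduli over $s$ and applying the Cauchy–Schwarz inequality gives
$$\sum_u|d_u+\sigma|\,|\varepsilon_u|\le\sum_u(\gamma d_u+\beta|\sigma|)\,|\varepsilon_u|\le\sqrt{\gamma^2+\beta^2}\,\sum_u|d_u+\sigma|\,|\varepsilon_u| .$$
This is impossible if $\gamma^2+\beta^2<1$.

For the converse, let $P$ and $P'$ be non-trivial rotations of $\mathbb Z_n$, with $n$ prime. The mean matrix has the eigenvalue
$$\frac1n\,\frac{1-\gamma\zeta}{1-\beta\zeta'},$$
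where the choice of rotations makes $\zeta$ and $\zeta'$ any $n$-th roots of unity other than one. For large $n$, its argument can be made arbitrarily close to $\arcsin\gamma+\arcsin\beta$. If $\gamma^2+\beta^2>1$, this angle lies strictly between $\pi/2$ and $\pi$, so the matrix is unstable. ∎
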